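# Sharp complexity bounds for the modified scaling BFGS method in nonconvex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sugasawa and Yabe proved that the modified scaling BFGS method with Wolfe steps satisfies $\liminf\|g_k\|=0$ without convexity. We determine its rate for functions that are bounded below and have a Lipschitz gradient. With the usual shift $\delta\|g_k\|$, the worst-case number of iterations needed to reach $\|g_k\|<\varepsilon$ has exact order $\varepsilon^{-3}$, in each fixed dimension $n\ge2$ and for Armijo constants at most $1/2$. This holds for the unscaled Li–Fukushima update and for their scaling factors, apart from one family for which we place the order between $\varepsilon^{-3}$ and $\varepsilon^{-4}$. We then give a shift with which all these methods, using a standard bracketing line search, need only $O(\varepsilon^{-2})$ function and gradient evaluations. This bound is independent of $n$, and its order is optimal among dimension-free bounds. For the unscaled update and the switching factor, superlinear convergence is retained under the original local assumptions.

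*AMS 2020 Mathematics Subject Classification.* 65K05, 90C30, 90C53, 90C60.

*Key words and phrases.* Nonconvex optimization, BFGS method, scaling, global convergence, worst-case complexity, superlinear convergence.

## §1. Introduction

We consider the problem

$$\min f(x),\qquad x\in R^n,\tag{1.1}$$

where $f$ is continuously differentiable and need not be convex. We write $g$ for its gradient and $G$ for its Hessian, when the latter exists. For iterates $x_k$, put $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Norms without a subscript are Euclidean or spectral. The cost of a run is measured by

$$N_\varepsilon=\inf\{k:\|g_k\|<\varepsilon\}.$$

The BFGS method with Wolfe steps converges on convex problems [13], but it can fail on nonconvex ones [14, 5, 12]. Li and Fukushima [11] restored convergence by replacing $y_k$ with $\hat y_k=y_k+\phi_ks_k$, where

$$\phi_k=\delta_k\|g_k\|,\qquad 0<\underline\delta\le\delta_k\le\bar\delta.\tag{1.2}$$

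We call $\phi_k$ the *shift*. Sugasawa and Yabe [17] combined this device with the scaling of Cheng and Li [4] through the secant condition $B_{k+1}s_k=\gamma_k\hat y_k$. For their modified scaling BFGS (msBFGS) method they proved $\liminf\|g_k\|=0$ [17, Theorems 3.3 and 4.1–4.3]. For one scaling factor they also proved superlinear convergence. These global theorems give no bound on $N_\varepsilon$.

Rates are now known under convexity. Rodomanov [16] and Jin, Jiang and Mokhtari [9] treated strongly convex functions. Ding, Jin, Yang and Zhou [6] proved $N_\varepsilon=O(\varepsilon^{-2})$ for smooth convex functions, which is the closest earlier result.

Without convexity, complexity analyses of quasi-Newton methods usually assume bounds on the matrices or on their growth [7, 15]. Linear growth of $\|B_k\|$ leads to a trust-region bound that is exponential in $\varepsilon^{-2}$ [7]. Jiang, Mokhtari and Patitucci [8] obtained $O(n^{1/4}\varepsilon^{-13/8})$ gradient evaluations, but with an update based on online learning and under a Lipschitz Hessian. To our knowledge, the complexity of the methods in [11, 17] has not been determined.

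In this paper we prove the following for functions that are bounded below and have a Lipschitz gradient. No bound on the matrices $B_k$, $k\ge1$, is assumed.

1. With (1.2), $N_\varepsilon=O(\varepsilon^{-3}+n\log(1/\varepsilon))$ for $\gamma_k=1$ and for the factors of [17]. The exception is their convex combination with parameter $t>0$, for which our exponent is $4$ (Theorem 4.3).
2. If the Armijo constant is at most $1/2$, no scaling can bring the exponent below $3$, even in two variables and with line searches that stop at the first stationary point (Theorem 5.2). For $\gamma_k=1$ and for the switching factor of [17], order $\varepsilon^{-3}$ also occurs with $B_0=I$ and every unit step accepted (Theorem 5.3).
3. With the shift
$$\phi_k=\min\{C,\ \delta(k+1)\|g_k\|\},\qquad C,\delta>0,\tag{1.3}$$
all these methods need $O(\varepsilon^{-2})$ iterations. With a bracketing line search they need $O(\varepsilon^{-2})$ evaluations, uniformly in $n$ (Theorem 4.4). The superlinear convergence theorem of [17] remains valid under its local assumptions (Theorem 4.5).

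The order in the third statement is optimal. Carmon, Duchi, Hinder and Sidford [2] showed that every deterministic algorithm needs $\Omega(LD\varepsilon^{-2})$ evaluations on some function, of sufficiently many variables, with an $L$-Lipschitz gradient and $f_0-\inf f\le D$.

Our upper bounds use the trace and determinant argument of Powell [13] and of Byrd and Nocedal [1], with geometric means as in [9, 6]. An averaged count of line search trials appears in [9] for strongly convex functions. Our examples use steps nearly orthogonal to the gradient, as in [14, 5], and interpolate prescribed iterates, as in [3].

Section 2 states the method, and Section 3 derives general estimates. Section 4 applies them to specific choices of $\gamma_k$ and $\phi_k$. Section 5 constructs the worst-case examples.

## §2. Modified scaling BFGS method

The algorithm below is that of [17]. The case $\gamma_k=1$ is due to Li and Fukushima.

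**[Algorithm of the msBFGS method]**

**Step 0.** Take $x_0$, a symmetric positive definite $B_0$, and constants $0<\sigma_1<\sigma_2<1$ and $C>0$. Set $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise put $d_k=-B_k^{-1}g_k$.

**Step 2.** Choose $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies the Wolfe conditions

$$f_{k+1}\le f_k+\sigma_1g_k^Ts_k,\tag{2.1}$$

$$g_{k+1}^Ts_k\ge\sigma_2g_k^Ts_k.\tag{2.2}$$

**Step 3.** Choose $\phi_k\in[0,C]$ and $\gamma_k>0$. With $\hat y_k=y_k+\phi_ks_k$, set

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\gamma_k\frac{\hat y_k\hat y_k^T}{\hat y_k^Ts_k}.\tag{2.3}$$

**Step 4.** Increase $k$ by one and return to Step 1.

By (2.2), $\hat y_k^Ts_k>0$, so every $B_k$ is positive definite.

Our upper bounds on the number of iterations hold for all Wolfe steps. To count evaluations we use the following standard procedure; see [10].

**[Bracketing line search]** Start with $\alpha_L=0$, $\alpha_U=\infty$ and the trial $\alpha=1$. If the trial violates (2.1), set $\alpha_U=\alpha$. If it satisfies (2.1) but violates (2.2), set $\alpha_L=\alpha$. Otherwise accept it. After a rejection, the next trial is $2\alpha_L$ if $\alpha_U=\infty$, and $(\alpha_L+\alpha_U)/2$ if not.

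Each trial uses one function value and at most one gradient.

## §3. Convergence analysis

We work under the following assumption. It is weaker than Assumption A of [17], because the level set may be unbounded.

**Assumption A**

(1) $f_0-\inf f\le D$ for a constant $D>0$.

(2) $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'$ in $\Omega=\{x:f(x)\le f_0\}$, where $L>0$.

Define

$$\Delta_k=-g_k^Ts_k,\quad q_k=\frac{s_k^TB_ks_k}{\|s_k\|^2},\quad \rho_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k},\quad M_k=\gamma_k\frac{\|\hat y_k\|^2}{\hat y_k^Ts_k}.$$

The Wolfe conditions give

$$\sum_k\Delta_k\le\frac D{\sigma_1},\qquad \hat y_k^Ts_k\ge y_k^Ts_k\ge(1-\sigma_2)\Delta_k.\tag{3.1}$$

From $B_ks_k=-\alpha_kg_k$ and the Cauchy–Schwarz inequality,

$$s_k^TB_ks_k=\alpha_k\Delta_k,\qquad q_k\le\rho_k=\frac{\alpha_k\|g_k\|^2}{\Delta_k}.\tag{3.2}$$

The determinant formula for the BFGS update reads

$$\frac{\det B_{k+1}}{\det B_k}=\frac{\gamma_k\hat y_k^Ts_k}{s_k^TB_ks_k}.\tag{3.3}$$

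For the first $N\ge1$ iterations, put

$$\bar M_N=\frac1N\sum_{k<N}M_k,\qquad \bar\gamma_N=\Big(\prod_{k<N}\gamma_k\Big)^{1/N},\qquad E_N=\Big(\frac{\det B_N}{\det B_0}\Big)^{1/N}.$$

### 3.1. Global convergence

The first lemma uses the low rank of the updates to keep the dimension out of the constants.

**Lemma 3.1.** *Let $X=\|B_0^{-1}\|\bar M_N$. Then*

$$\frac1N\sum_{k<N}\rho_k\le\|B_0\|+\bar M_N,\qquad E_N\le1+X.\tag{3.4}$$

*Moreover, $E_N\le4$ if $N\ge n\ln(e+X)$.*

*Proof.* Summing (2.3) gives $B_N=B_0-U+V$. Here $U$ and $V$ are positive semidefinite of rank at most $N$, with $\operatorname{Tr}U=\sum_{k<N}\rho_k$ and $\operatorname{Tr}V=N\bar M_N$. If $P$ is the orthogonal projector onto the range of $U$, then

$$\operatorname{Tr}U=\operatorname{Tr}\big(P(B_0+V-B_N)P\big)\le N\|B_0\|+N\bar M_N.$$

This is the first inequality.

Next, $\det B_N\le\det(B_0+V)$. The matrix $B_0^{-1/2}VB_0^{-1/2}$ has trace at most $NX$, and it has at most $r$ nonzero eigenvalues for both $r=N$ and $r=n$. The arithmetic–geometric mean inequality therefore gives

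$$E_N^N\le(1+NX/r)^r\qquad(r=N,\ n).$$

The case $r=N$ is the second inequality. If $\theta=n/N\le1/\ln(e+X)$, the case $r=n$ gives

$$E_N\le(1+X/\theta)^\theta\le(1+X)^\theta\theta^{-\theta}\le e^{1+1/e}<4.\qquad\square$$

**Theorem 3.2.** *Every run of the msBFGS method satisfies*

$$\Big(\prod_{k<N}\frac{\|g_k\|^2}{\Delta_k}\Big)^{1/N}\le\frac{(\|B_0\|+\bar M_N)E_N}{(1-\sigma_2)\bar\gamma_N}.\tag{3.5}$$

*Under Assumption A(1), it follows that*

$$\min_{k<N}\|g_k\|^2\le\frac{D(\|B_0\|+\bar M_N)E_N}{\sigma_1(1-\sigma_2)\bar\gamma_NN}.\tag{3.6}$$

*Proof.* By (3.2), (3.3) and the second part of (3.1),

$$\frac{\det B_{k+1}}{\det B_k}\ge\frac{(1-\sigma_2)\gamma_k}{\alpha_k}=\frac{(1-\sigma_2)\gamma_k\|g_k\|^2}{\rho_k\Delta_k}.$$

Take geometric means over $k<N$. By (3.4), the geometric mean of the $\rho_k$ is at most $\|B_0\|+\bar M_N$, which proves (3.5). By (3.1), the geometric mean of the $\Delta_k$ is at most $D/(\sigma_1N)$, which proves (3.6). $\square$

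Theorem 3.3 of [17] assumes that

$$\gamma_k\hat y_k^Ts_k\ge m\|s_k\|^2,\qquad M_k\le M\qquad\text{for all }k,\tag{3.7}$$

with constants $m,M>0$, and concludes that $\liminf\|g_k\|=0$. The next corollary strengthens the conclusion, and then weakens the hypothesis.

**Corollary 3.3.** *Under Assumption A and (3.7),*

$$\min_{k<N}\|g_k\|^2\le\frac{D(L+C)(\|B_0\|+M)(1+\|B_0^{-1}\|M)}{\sigma_1(1-\sigma_2)\,m\,N}.$$

*For an infinite run, $\liminf\|g_k\|=0$ already follows from Assumption A(1), $\bar M_N=o(N)$ and $\inf_N\bar\gamma_N>0$.*

*Proof.* Since $\hat y_k^Ts_k\le(L+C)\|s_k\|^2$, (3.7) gives $\gamma_k\ge m/(L+C)$. The first claim follows from (3.4) and (3.6). In the second case, $E_N\le4$ for large $N$, so the right side of (3.6) tends to zero. $\square$

### 3.2. Cost of the line search

Write $\log_2^+z=\max\{0,\log_2z\}$, and define $\ln^+$ in the same way.

**Lemma 3.4.** *Under Assumption A, the bracketing line search at iteration $k$ ends after at most*

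$$3+2\log_2^+\alpha_k+\log_2^+\frac{L}{(\sigma_2-\sigma_1)q_k}$$

*trials.*

*Proof.* Let $\psi(\alpha)=f(x_k+\alpha d_k)$, so that $\psi'(0)=-q_k\|d_k\|^2$. Every finite bracket satisfies

$$\psi'(\alpha_L)<\sigma_2\psi'(0),\qquad \psi(\alpha_U)-\psi(\alpha_L)>\sigma_1\psi'(0)(\alpha_U-\alpha_L).$$

Hence there is a first $\alpha'\in(\alpha_L,\alpha_U)$ with $\psi'(\alpha')=\sigma_1\psi'(0)$. The function $\psi$ decreases on $[\alpha_L,\alpha']$, so the points corresponding to $\alpha_L$ and $\alpha'$ lie in $\Omega$. Assumption A(2) then yields

$$\alpha_U-\alpha_L>\alpha'-\alpha_L\ge w:=(\sigma_2-\sigma_1)q_k/L.$$

Thus bisection cannot continue indefinitely. Neither can doubling, because $f$ is bounded below.

If the trials before bisection are $1,2,\dots,2^J$, then $J\le1+\log_2^+\alpha_k$. The first finite bracket, if there is one, has width at most $\max\{1,\alpha_k\}$. Hence there are at most $1+\log_2^+\alpha_k+\log_2^+(1/w)$ bisection trials. Adding the two counts proves the lemma. $\square$

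## §4. Practical choices of $\gamma_k$ and $\phi_k$

Put

$$\gamma_k^{(1)}=\frac{\hat y_k^Ts_k}{\|\hat y_k\|^2},\qquad\gamma_k^{(2)}=\frac{\|s_k\|^2}{\hat y_k^Ts_k}.$$

We consider the following rules. The last three are those of [17, §4].

**(G0)** $\gamma_k=1$.

**(G1)** $\gamma_k=(1-t)\gamma_k^{(1)}+t\gamma_k^{(2)}$ for a fixed $t\in[0,1]$. The case $t=0$ is the spectral factor of [4], applied to $\hat y_k$.

**(G2)** A candidate value is used if it satisfies the two inequalities in (3.7), for fixed $m,M>0$. Otherwise $\gamma_k=1$. The particular candidate of [17] plays no role below.

**(G3)** The switching factor: (G1) is used if $\|g_k\|_\infty>\xi$, and $\gamma_k=1$ otherwise, for a fixed $\xi>0$.

In this section Assumption A holds, one of these rules is used, and $0<\varepsilon\le1$. The shift is either (1.3) or satisfies

$$\chi(\|g_k\|)\le\phi_k\le C\tag{4.1}$$

for a positive nondecreasing function $\chi:(0,\infty)\to(0,C]$.

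The shift (1.2) satisfies (4.1) with $\chi(z)=\min\{C,\underline\delta z\}$. The bound $\phi_k\le C$ is part of the algorithm. For (1.2), a suitable $C$ exists when $\Omega$ is bounded. If $g$ is $L$-Lipschitz on $R^n$, one may take $C=\bar\delta\sqrt{2LD}$.

The letters $c$ and $K$ denote positive constants, where $c$ may change from line to line. They depend only on $L,D,C,\sigma_1,\sigma_2,\|B_0\|,\|B_0^{-1}\|$ and the parameters of the rules, including $\chi(\xi)$ for (G3). In particular, they do not depend on $n$ or $\varepsilon$. Put

$$\hat L=L+C,\qquad b_k=\hat L/\phi_k\ge1,\qquad \bar b_N=\frac1N\sum_{k<N}b_k^2.$$

**Lemma 4.1.** *We have $M_k\le Kb_k^\mu$ and $\gamma_k\ge1/(Kb_k^\nu)$, where*

$$(\mu,\nu)=\begin{cases}(1,0)&\text{for (G0), (G2) and (G3)},\\(0,1)&\text{for (G1) with }t=0,\\(2,0)&\text{for (G1) with }t>0.\end{cases}$$

*In all cases, $\bar M_N\le K\bar b_N$ and $\bar\gamma_N\ge1/(K\bar b_N)$.*

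*Proof.* Since $\|\hat y_k\|\le\hat L\|s_k\|$ and $\hat y_k^Ts_k\ge\phi_k\|s_k\|^2$,

$$\frac1{\hat Lb_k}\le\gamma_k^{(1)}\le\gamma_k^{(2)},\qquad \gamma_k^{(2)}\ge\frac1{\hat L},\qquad \frac{\gamma_k^{(2)}}{\gamma_k^{(1)}}\le b_k^2.$$

Also $M_k=\gamma_k/\gamma_k^{(1)}$. These relations settle (G0) and (G1).

An accepted candidate in (G2) has $M_k\le M$ and $\gamma_k\ge m/\hat L$. In (G3), scaling is used only when $\|g_k\|>\xi$. Then $\phi_k\ge\chi(\xi)$ under (4.1), and $\phi_k\ge\min\{C,\delta\xi\}$ under (1.3). Hence $b_k$, $M_k$ and $1/\gamma_k$ are bounded at those iterations. The other iterations of (G2) and (G3) have $\gamma_k=1$.

The last assertion follows from $b_k\ge1$ and the arithmetic–geometric mean inequality. $\square$

**Lemma 4.2.** *With the bracketing line search, the first $N\le N_\varepsilon$ iterations use at most*

$$c\big(\varepsilon^{-2}+N(1+\ln\bar b_N)\big)$$

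*trials.*

*Proof.* We sum the bound of Lemma 3.4. By (3.4), Lemma 4.1 and concavity of the logarithm,

$$\sum_{k<N}\ln(1+\rho_k)\le cN(1+\ln\bar b_N).\tag{4.2}$$

For $k<N$, (3.2) gives $\alpha_k\le\rho_k\Delta_k/\varepsilon^2$, and hence

$$\ln^+\alpha_k\le\ln(1+\rho_k)+\Delta_k/\varepsilon^2.$$

By (3.1) and (4.2), the sum of these terms has the required size.

By (3.3) and Lemma 4.1,

$$\frac{\det B_{k+1}}{\det B_k}\ge\frac{\gamma_k\phi_k}{q_k}\ge\frac{\hat L}{Kb_k^2q_k}.$$

Together with (3.4), this gives

$$\sum_{k<N}\ln(1/q_k)\le N\ln E_N+N\ln(K\bar b_N/\hat L)\le cN(1+\ln\bar b_N).$$

Finally, $\ln^+(1/q_k)\le\ln(1/q_k)+\ln(1+\rho_k)$, because $q_k\le\rho_k$. Another use of (4.2) completes the proof. $\square$

We first treat shifts governed by the gradient norm.

**Theorem 4.3.** *Suppose that Assumption A and (4.1) hold and that one of (G0)–(G3) is used. Put $b=\hat L/\chi(\varepsilon)$. Then*

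$$N_\varepsilon\le c\big(\varepsilon^{-2}b^{\mu+\nu}+n(1+\ln b)\big).$$

*In particular, the shift (1.2) gives*

$$N_\varepsilon=O\big(\varepsilon^{-3}+n\log(1/\varepsilon)\big)$$

*for (G0), (G2), (G3), and (G1) with $t=0$. For (G1) with $t>0$, it gives $N_\varepsilon=O(\varepsilon^{-4}+n\log(1/\varepsilon))$.*

*Proof.* Let $1\le N\le N_\varepsilon$. Then $b_k\le b$ for $k<N$, so $\bar M_N\le Kb^\mu$ and $\bar\gamma_N\ge1/(Kb^\nu)$.

If $N<n\ln(e+K\|B_0^{-1}\|b^\mu)$, the asserted bound holds for $N$. Otherwise $E_N\le4$ by Lemma 3.1, and (3.6) gives $\varepsilon^2\le cb^{\mu+\nu}/N$. $\square$

The shift (1.3) removes the factor $b^{\mu+\nu}$. As long as $\|g_k\|\ge\varepsilon$, it equals $C$ after $O(1/\varepsilon)$ iterations. Near a nondegenerate minimizer, the gradient decreases fast enough to offset the factor $k+1$. The next two theorems make these observations precise.

**Theorem 4.4.** *Suppose that Assumption A holds, that $\phi_k$ is given by (1.3), and that one of (G0)–(G3) is used. Then*

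$$N_\varepsilon\le c\,\varepsilon^{-2}\qquad(0<\varepsilon\le1).$$

*With the bracketing line search, the number of function and gradient evaluations up to $x_{N_\varepsilon}$ is also at most $c\,\varepsilon^{-2}$. The constant $c$ does not depend on $n$.*

*Proof.* Let $1\le N\le N_\varepsilon$. For $k<N$,

$$b_k\le\frac{\hat L}{C}+\frac{\hat L}{\delta(k+1)\varepsilon}.$$

Since $\sum(k+1)^{-2}<\infty$, it follows that

$$N\bar b_N\le c(N+\varepsilon^{-2}).\tag{4.3}$$

If $N\ge\varepsilon^{-2}$, then $\bar b_N\le c$. Lemma 4.1 and (3.4) then bound $\bar M_N$, $1/\bar\gamma_N$ and $E_N$ by constants, and (3.6) gives $\varepsilon^2\le c/N$. This proves the iteration bound.

For $N=N_\varepsilon\ge1$, (4.3) now gives

$$N(1+\ln\bar b_N)\le N\bar b_N\le c\,\varepsilon^{-2}.$$

Lemma 4.2 yields the evaluation bound. $\square$

For local convergence we use the hypotheses of [17, Theorem 4.3].

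**Assumption B**

(1) $\Omega$ is bounded, and the run is infinite with $x_k\to x^*$.

(2) $f$ is twice continuously differentiable near $x^*$, $g(x^*)=0$, and $G(x^*)$ is positive definite.

(3) $\|G(x)-G(x^*)\|\le L_G\|x-x^*\|$ near $x^*$, for some constant $L_G$.

Suppose that Assumptions A and B hold, that $\sigma_1<1/2$, and that

$$\sum_k|\gamma_k-1|<\infty,\qquad\sum_k\phi_k<\infty.\tag{4.4}$$

Theorem 3.8 of [17] and its proof show that the unit step then satisfies the Wolfe conditions for all large $k$, and that convergence is Q-superlinear when this step is taken. It remains to check (4.4).

**Theorem 4.5.** *Suppose that Assumptions A and B hold and that $\sigma_1<1/2$. Let $\phi_k$ be given by (1.3), and let $\gamma_k$ be given by (G0) or (G3). If the line search accepts $\alpha_k=1$ whenever it satisfies the Wolfe conditions, then $x_k\to x^*$ Q-superlinearly.*

*Proof.* Choose $k_0$ so that, for $k\ge k_0$, we have $\gamma_k=1$ and $x_k$ lies in a ball about $x^*$ on which $G\succeq\lambda I$ for some $\lambda>0$. Then $\hat y_k^Ts_k\ge\lambda\|s_k\|^2$, so $M_k\le\hat L^2/\lambda$.

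Apply (3.4) and (3.5) to the run started from $(x_{k_0},B_{k_0})$. By the arithmetic–geometric mean inequality, there is $c'>0$ such that

$$\sum_{k=k_0}^{k_0+N-1}\frac{\Delta_k}{\|g_k\|^2}\ge c'N\qquad(N\ge1).$$

Put $f_*=f(x^*)$. Strong convexity gives $\|g_k\|^2\ge2\lambda(f_k-f_*)$, so (2.1) implies

$$f_{k+1}-f_*\le(f_k-f_*)\exp\big(-2\lambda\sigma_1\Delta_k/\|g_k\|^2\big).$$

Thus $f_k-f_*$ is bounded by a geometrically decreasing sequence. The same holds for $\|g_k\|$, because

$$\|g_k\|^2\le L^2\|x_k-x^*\|^2\le2L^2(f_k-f_*)/\lambda.$$

Hence $\sum(k+1)\|g_k\|<\infty$, and (4.4) follows. $\square$

## §5. Worst-case examples

Let $\mathcal F(L,D)$ be the class of pairs $(f,x_0)$ on $R^2$ such that $f$ has bounded level sets, $g$ is $L$-Lipschitz on $R^2$, and $f(x_0)-\inf f\le D$. These problems also satisfy Assumption A of [17].

The examples extend to every $n>2$. Use a plane spanned by two eigenvectors of $B_0$, and add $L/2$ times the squared distance to that plane. The iterates then stay in the plane.

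We first prescribe the iterates and gradients, and then construct the function by the following lemma.

**Lemma 5.1.** *Let $x_0,\dots,x_N$ and $g_0,\dots,g_N$ be vectors in $R^2$, and let $h,r>0$. Suppose that*

$$\|g_k\|\le h,\qquad\|s_k\|\ge2r,\qquad g_k^Ts_k<0,\qquad g_{k+1}^Ts_k\le0,$$

*and that all $s_k$ make an angle of at most $\pi/4$ with one fixed direction. Then there is a function $f$ with bounded level sets such that:*

1. *its gradient is $(K_0h/r)$-Lipschitz, where $K_0\ge1$ is an absolute constant;*
2. *$g(x_k)=g_k$, and $f$ is quadratic on each segment $[x_k,x_{k+1}]$, so that $f_{k+1}-f_k=(g_k+g_{k+1})^Ts_k/2$;*
3. *$\inf f\ge f_N-2hr$.*

*Proof.* Take the fixed direction as the first coordinate axis, and write $x=(z,z')$ and $g_k=(g_{k,1},g_{k,2})$. The polygon through the $x_k$ is a graph $z'=P(z)$ with $|P'|\le1$. Its vertices have abscissas satisfying $z_{k+1}-z_k\ge r$.

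Fix a smooth function $\omega$, supported in the open disc of radius $1/2$, with $|\omega|\le1$, $\omega(0)=0$ and $\nabla\omega(0)=(0,1)$. Put

$$W(x)=\sum_kg_{k,2}\,r\,\omega\big((x-x_k)/r\big).$$

The supports are disjoint. Hence $|W|\le hr$, $\|\nabla^2W\|=O(h/r)$, $W(x_k)=0$ and $\nabla W(x_k)=(0,g_{k,2})$.

Let $F$ be the continuous function on $[z_0,z_N]$ with $F(z_0)=0$ that is quadratic on each $[z_k,z_{k+1}]$, with end slopes

$$\frac{g_k^Ts_k}{z_{k+1}-z_k}\quad\text{and}\quad\frac{g_{k+1}^Ts_k}{z_{k+1}-z_k}.$$

It is decreasing, and $|F''|\le2\sqrt2\,h/r$ on each piece. Define $Q(z)=F(z)-W(z,P(z))$. Its one-sided derivatives at a vertex are

$$Q'(z_k\pm)=g_{k,1}+g_{k,2}P'(z_k\pm)-g_{k,2}P'(z_k\pm)=g_{k,1}.$$

Thus $Q$ is continuously differentiable, and $Q'$ is $O(h/r)$-Lipschitz. Extend $Q$ to a continuously differentiable function on $R$ with $Q''=h/r$ outside $[z_0,z_N]$. Since $|Q'|\le h$ at both ends, $Q\ge F(z_N)-hr$ everywhere.

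Let $I$ be the smallest interval containing the ordinates of the $x_k$, and set

$$f(z,z')=Q(z)+W(z,z')+\frac h{2r}\operatorname{dist}(z',I)^2.$$

This function is coercive, agrees with $F$ along the polygon, and has gradient $g_k$ at $x_k$. The estimates above give the remaining assertions. $\square$

### 5.1. Arbitrary scaling factors

**Theorem 5.2.** *Let $\sigma_1\le1/2$, and let $\phi_k=\chi(\|g_k\|)$ for any function $\chi:(0,\infty)\to[0,C]$. Let $B_0$ and the scaling factors $\gamma_k>0$ be arbitrary. There is an absolute constant $c_0>0$ with the following property. If $\varepsilon^2\le c_0LD$ and*

$$1\le N\le c_0\frac{LD}{\varepsilon^2}\max\Big\{1,\frac L{\chi(\varepsilon)}\Big\},\tag{5.1}$$

*then some problem in $\mathcal F(L,D)$ has a run with $\|g_k\|=\varepsilon$ for all $k\le N$. In each of its first $N$ iterations, $x_{k+1}$ is the first stationary point of $f$ along the search ray and satisfies the Wolfe conditions. If $\chi(\varepsilon)=0$, then $N$ may be any positive integer.*

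*Proof.* Put $\ell=2K_0\varepsilon/L$ and $\beta=\chi(\varepsilon)\ell/\varepsilon$. We take $s_k=\ell u_k$, where $u_k=d_k/\|d_k\|$, and write $v_k$ for the rotation of $u_k$ through $\pi/2$. We shall maintain

$$g_k=\varepsilon\big(-\sin a_k\,u_k+(-1)^k\cos a_k\,v_k\big),\qquad0<a_k\le\pi/2.\tag{5.2}$$

Choose $g_0$ to be an eigenvector of $B_0$ of length $\varepsilon$. Then (5.2) holds with $a_0=\pi/2$.

Given (5.2), prescribe $g_{k+1}=-(-1)^k\varepsilon v_k$. Then $g_{k+1}^Ts_k=0$ and

$$\hat y_k=\varepsilon\big((\sin a_k+\beta)u_k-(-1)^k(1+\cos a_k)v_k\big).$$

The secant condition gives

$$\hat y_k^Td_{k+1}=-s_k^Tg_{k+1}/\gamma_k=0.$$

In two dimensions, this equation and the descent property determine $u_{k+1}$, whatever $\gamma_k$ is:

$$u_{k+1}=\cos a_{k+1}\,u_k+(-1)^k\sin a_{k+1}\,v_k,\qquad\tan a_{k+1}=\frac{\sin a_k+\beta}{1+\cos a_k},$$

with $0<a_{k+1}<\pi/2$. This proves (5.2) at index $k+1$.

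We have $\tan a_1=1+\beta$, and for $k\ge1$,

$$\tan a_{k+1}-\beta=\frac{\cos a_k}{1+\cos a_k}(\tan a_k-\beta).$$

Hence $a_k$ decreases, and $\sin a_k\le\min\{1,\beta\}+2^{1-k}$ for $k\ge1$.

The direction turns successively through $a_1,-a_2,a_3,\dots$. All partial sums of these angles lie in $[0,a_1]$, and $a_1<\pi/2$. Thus Lemma 5.1 applies with $h=\varepsilon$ and $r=\ell/2$, and gives an $L$-Lipschitz gradient.

On each segment, $f$ is quadratic, with negative initial slope and zero final slope. Hence $x_{k+1}$ is the first stationary point on the ray, and $f_{k+1}=f_k-\Delta_k/2$. Both Wolfe conditions hold.

Finally, $\Delta_k=\varepsilon\ell\sin a_k$, so

$$f_0-\inf f\le\frac{\varepsilon\ell}2\big(3+N\min\{1,\beta\}\big)+\varepsilon\ell
\le\frac{5K_0\varepsilon^2}L+\frac{2K_0^2\varepsilon^2}{L}N\min\Big\{1,\frac{\chi(\varepsilon)}L\Big\}.$$

This is at most $D$ if $c_0=1/(12K_0^2)$. $\square$

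Let $\phi_k=\chi(\|g_k\|)$, with $\chi$ positive and nondecreasing, and let $\sigma_1\le1/2$. For fixed $n\ge2$ and rules with $\mu+\nu=1$, Theorems 4.3 and 5.2 show that the worst-case order is exactly

$$\frac1{\varepsilon^2\chi(\varepsilon)}.$$

For $\phi_k=\delta\|g_k\|$, this is $\varepsilon^{-3}$.

Such a shift therefore gives an $O(\varepsilon^{-2})$ bound for all Wolfe steps only if $\chi$ is bounded away from zero. In that case (4.4) fails. This is the reason for the dependence on $k$ in (1.3).

### 5.2. Unit steps

The next example applies to every line search that tries the unit step first, including the bracketing procedure of Theorem 4.4.

**Theorem 5.3.** *There are absolute constants $L_0,c_1>0$ with the following property. Let $\sigma_1\le1/2$, $D>0$, $B_0=I$ and $\phi_k=\delta\|g_k\|$ with $\delta>0$, and use (G0) or (G3). For every sufficiently small $\varepsilon$, put*

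$$N=\Big\lfloor\frac{c_1\sigma_2D}{\delta\varepsilon^3}\Big\rfloor.$$

*There is a problem in $\mathcal F(L_0,D)$ on which $\alpha_k=1$ satisfies the Wolfe conditions for every $k<N$, and the resulting run has $N_\varepsilon>N$.*

*Proof.* All gradients below will be $O(\varepsilon)$, so (G3) coincides with (G0) for small $\varepsilon$. We therefore take $\gamma_k=1$.

*Step 1: one iteration.* Suppose that $\det B_k=1$. Write $s_k=-B_k^{-1}g_k=\ell u$ with $\|u\|=1$, and let $v$ be the rotation of $u$ through $\pi/2$. Put

$$B_ku=qu+pv,\qquad\kappa=\phi_k/q.$$

Then $g_k=-\ell(qu+pv)$. For a real parameter $Y$, prescribe

$$g_{k+1}=\ell\big(-\kappa q\,u+(Y-p)v\big).$$

This gives

$$\hat y_k=\ell(qu+Yv),\qquad g_{k+1}^Ts_k=\kappa\,g_k^Ts_k.\tag{5.3}$$

By (3.3), $\det B_{k+1}=1$. The secant condition then shows that, in the basis $(u,v)$,

$$B_{k+1}=\begin{pmatrix}q&Y\\Y&(1+Y^2)/q\end{pmatrix}.$$

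With $A=(1+\kappa)Y-p$, the next unit step is

$$s_{k+1}=\ell\big((\kappa+YA)u-qA\,v\big).$$

Put $R=\sqrt{(\kappa+YA)^2+q^2A^2}$, and denote the next values by a subscript $+$. Taking components of $g_{k+1}$ along and perpendicular to $s_{k+1}$ gives

$$\frac{\ell_+}{\ell}=R,\qquad\frac{q_+}q=\frac{\kappa^2+A^2}{R^2},\qquad p_+=\frac{\kappa q^2A-(Y-p)(\kappa+YA)}{R^2}.\tag{5.4}$$

Since $\phi_k=\delta\|g_k\|$, we also have

$$\frac{\kappa_+}\kappa=R\,\frac q{q_+}\,\frac{\sqrt{p_+^2+q_+^2}}{\sqrt{p^2+q^2}}.\tag{5.5}$$

If $\kappa+YA>0$, the direction turns through the angle

$$\vartheta=-\arctan\frac{qA}{\kappa+YA}.$$

These expressions define smooth functions of $(p,q,\kappa,Y)$ near any point with $\kappa=0$, $(p,q)\ne(0,0)$ and $Y(Y-p)>0$. At such a point,

$$p_+=\frac{-Y}{Y^2+q^2},\qquad\frac{q_+}q=\frac1{Y^2+q^2},\qquad R=|Y-p|\sqrt{Y^2+q^2}.\tag{5.6}$$

Replacing $(p,Y)$ by $(-p,-Y)$ reverses the signs of $p_+$ and $\vartheta$ and leaves $\ell_+$, $q_+$ and $\kappa_+$ unchanged.

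*Step 2: a block of three iterations.* Start from $p=1$, and use parameters $Y_0,Y_1,Y_2$. Let $\Phi(Y_0,Y_1,Y_2;q,\kappa)$ consist of the final value of $p$, the product of the three ratios $q_+/q$, and the product of the three ratios $\ell_+/\ell$.

Let $Y_*=(1+\sqrt{17})/4$. For $q=\kappa=0$ and $(Y_0,Y_1,Y_2)$ near $(Y_*,1/Y_*,1)$, formula (5.6) gives

$$\Phi=\Big(-\frac1{Y_2},\ \frac1{(Y_0Y_1Y_2)^2},\ Y_0Y_1Y_2(Y_0-1)\Big(Y_1+\frac1{Y_0}\Big)\Big(Y_2+\frac1{Y_1}\Big)\Big).$$

The condition $Y(Y-p)>0$ holds at all three iterations. When $Y_2=Y_0Y_1=1$, the last component equals $2(Y_0-1/Y_0)$. Hence $\Phi=(-1,1,1)$ at $(Y_*,1/Y_*,1)$. In the coordinates $(Y_2,Y_0Y_1,Y_0)$, its Jacobian there is triangular with nonzero diagonal.

By the implicit function theorem, there is $\eta\in(0,1/2)$ such that

$$\Phi=(-1,\lambda,1)$$

has a solution depending continuously on $(q,\kappa,\lambda)\in[0,\eta]^2\times[1-\eta,1]$. Thus a block changes $(p,q,\ell)=(1,q,\ell)$ into $(-1,\lambda q,\ell)$. By symmetry, there is a block from $p=-1$ to $p=1$ with opposite turning angles.

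Decrease $\eta$ if necessary. By compactness, there is an absolute $K_1\ge1$ such that every iteration $j$ in a block with initial values $q,\kappa,\ell$ satisfies

$$\frac1{K_1}\le\frac{\ell_j}\ell,\ \frac{\|g_j\|}\ell\le K_1,\qquad q_j\le K_1q,\qquad\kappa_j\le K_1\kappa,\qquad|\vartheta_j|\le K_1q.\tag{5.7}$$

*Step 3: the first two iterations.* Let $\|g_0\|=h$. Since $B_0=I$, we have $(p_0,q_0,\kappa_0,\ell_0)=(0,1,\delta h,h)$.

First consider the limiting case $\kappa_0=0$. A large parameter $Y=Z$ gives

$$p_1=-\frac Z{1+Z^2},\qquad q_1=\frac1{1+Z^2}.$$

Next take $Y=(1+\sqrt{1-4q_1^2})/2$, so that $Y^2+q_1^2=Y$. By (5.6), $p_2=-1$, $0<q_2\le2q_1$ and $\partial p_2/\partial Y\ne0$. Both turning angles tend to zero as $Z\to\infty$. Fix an absolute $Z$ so large that

$$q_2<\eta,\qquad|\vartheta_0|+|\vartheta_1|+3K_1q_2(1+1/\eta)<\pi/4.\tag{5.8}$$

For sufficiently small $\delta h>0$, the implicit function theorem allows us to adjust the second parameter so that $p_2=-1$ still holds. Then (5.8) persists, $q_2$ stays bounded away from zero, and $\kappa_0,\kappa_1\le\sigma_2$. The initial step lengths and gradient norms lie between absolute positive multiples of $h$.

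*Step 4: the whole run.* Put

$$\ell=\ell_2,\qquad\bar\kappa=\min\{\eta,\sigma_2/K_1\},\qquad q_*=2\delta\ell/\bar\kappa.$$

For small $h$, we have $q_*\le q_2$. From iteration 2 on, use consecutive blocks with

$$\lambda=\max\{1-\eta,\ q_*/q\}.$$

At the start of each block, $q_*\le q\le q_2$ and

$$\kappa=\delta\ell\sqrt{1+q^2}/q\le\bar\kappa.$$

Thus every block is well defined, and $0<\kappa_k\le\sigma_2$ throughout.

The initial values of $q$ in the blocks with $q>q_*$ have sum at most $q_2/\eta$. Once $q=q_*$, consecutive blocks are mirror images, so their turning angles cancel. By (5.7) and (5.8), every step makes an angle of less than $\pi/4$ with $s_0$.

There is an absolute $K_2$ such that all step lengths and gradient norms lie in $[h/K_2,K_2h]$. Choose $h=K_2\varepsilon$, so that $\|g_k\|\ge\varepsilon$ for all $k$. Applied to the first $N$ steps, Lemma 5.1 gives a function whose gradient has an absolute Lipschitz constant $L_0$. By (5.3),

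$$|g_{k+1}^Ts_k|\le\sigma_2\Delta_k,\qquad f_k-f_{k+1}=\tfrac12(1+\kappa_k)\Delta_k\in[\Delta_k/2,\Delta_k].$$

Hence the unit steps satisfy even the strong Wolfe conditions.

Finally, $\Delta_k=q_k\ell_k^2$. The first two iterations and the blocks with $q>q_*$ contribute $O(\varepsilon^2)$ in total. Every later iteration contributes $O(q_*\varepsilon^2)=O(\delta\varepsilon^3/\sigma_2)$. Lemma 5.1 therefore gives

$$f_0-\inf f\le K_3\big(\varepsilon^2+N\delta\varepsilon^3/\sigma_2\big)$$

with an absolute constant $K_3$. This is at most $D$ when $c_1=1/(2K_3)$ and $\varepsilon$ is sufficiently small. $\square$

## §6. Conclusion

We have strengthened the global convergence theorems of [17] to complexity bounds. With the shift $\delta\|g_k\|$, fixed $n\ge2$ and $\sigma_1\le1/2$, the exact worst-case order is $\varepsilon^{-3}$ for (G0), (G2), (G3) and the spectral factor. The shift (1.3) and the bracketing line search give the optimal dimension-free evaluation order $\varepsilon^{-2}$ for all four rules. For (G0) and (G3), the local superlinear theorem is preserved.

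For (G1) with $t>0$ and the shift (1.2), the exact exponent between $3$ and $4$ remains undetermined. The level sets in our examples grow as $\varepsilon\to0$, so better bounds involving their diameter are not excluded. We have not tested (1.3) numerically.
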